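\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=.9in]{geometry}
\allowdisplaybreaks[2]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\renewcommand{\themodel}{\Alph{model}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{The price of feedback in difference-in-differences\\ with bad controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines how accurately an event study can be estimated in a short panel with fixed effects when a bad control responds to past outcomes. With $n$ units, $k$ pre-treatment periods and i.i.d.\ normal shocks, the minimax rate for the effect $e$ periods after treatment begins is $n^{-k/(2(k+e))}$, up to logarithms. Root-$n$ estimation is therefore impossible after the first treated period. For $k\ge3$, the same rate is attained when the shock distribution is unknown within a class that contains all normal scale mixtures, and root-$n$ is restored, up to logarithms, when its characteristic function decays polynomially. For serially correlated normal shocks, the fraction $k/(k+e)$ becomes the share $r$ of the information about the fixed effect that arrives before treatment. If units also have their own shock variances, the minimax rate is $n^{-\arcsin(r)/\pi}$. The feedback process is nonparametric in the upper bounds and known in the lower bounds.
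\end{abstract}

\section{Introduction}

This paper studies difference-in-differences designs with a time-varying covariate that (i) matters for untreated outcomes, (ii) is changed by the treatment, and (iii) responds to earlier outcomes. The first two properties make it a bad control. The third is called feedback. Occupation in a study of job displacement plausibly has all three. It affects earnings, displacement changes it, and a bad year can push a worker into another line of work.

Caetano, Callaway, Payne and Sant'Anna (2026), henceforth CCPS, handle the first two properties. They learn from untreated units how the bad control would have evolved, and they obtain root-$n$ estimators of the average treatment effect on the treated ($\ATT$). Their Remark 5 suggests that it may be more natural to let the bad control depend, in every period, on the preceding untreated outcome. They leave this case open. The obstacle is that the preceding untreated outcome is itself missing once treatment has begun.

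We show that their root-$n$ results cannot be extended to this case, and we find the rate that takes their place. Consider a group with $k$ pre-treatment periods, and the effect $e$ periods after its treatment begins. In the textbook fixed effects model with i.i.d.\ normal shocks, the best attainable rate is
\[
n^{-\frac12\cdot\frac{k}{k+e}},
\]
up to logarithms. In terms of rates, $n$ treated units are worth $n^{k/(k+e)}$. This remains so with an infinite comparison group and full knowledge of the feedback process. Without feedback, a single pre-treatment period supports root-$n$ estimation at every horizon. With feedback, each additional pre-treatment period raises the exponent and each additional post-treatment period lowers it.

Our main theorem gives the exact exponent in three models of the shocks. In the first, shocks are i.i.d.\ with an unknown and possibly asymmetric distribution. In the second, they are normal with unknown serial correlation. In the third, each unit also has its own variance, which may be related to treatment, and the exponent follows an arcsine law. No model places a smoothness condition on the distribution of the fixed effect.

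The reasoning has two steps. First, under nonlinear feedback the counterfactual bad control depends on the joint distribution of $k+e$ noisy measurements of the fixed effect, of which the treated group reveals only $k$. Second, we bound how far apart two distributions of $k+e$ measurements can be when their first $k$ coordinates are close. The bound is a power of the initial distance, even in cases where the distribution of the fixed effect can only be learned at a logarithmic rate.

Section~\ref{sec:setup} sets out the framework, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:extra} gives the extrapolation inequality behind it. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:app} evaluates the rates for a job displacement design, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\subsubsection*{Related Literature}

Apart from CCPS, the closest paper is Botosaru and Liu (2026). They assume that feedback operates through observed variables only, as in Robins (1986) and Bonhomme (2025). They identify a linear dynamic event study model and propose simulating counterfactual paths from it. We use the same kind of feedback restriction and the same simulation idea. Their paper does not study convergence rates. Bonhomme, Dano and Graham (2025) characterize moment conditions and efficiency bounds under unrestricted feedback when the outcome density is parametric.

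Other recent work treats different forms of dynamics. Ban, Chen and K\'edagni (2026) combine a mediator with a lagged outcome in the outcome equation. Dukes, Shahn, Robins and Rotnitzky (2026) impose parallel trends sequentially, given covariates realized before each treatment decision. Tang (2026) obtains root-$n$ estimators in short panels with linear heterogeneous dynamics and instruments. Zhang (2026) obtains them under nonlinear dynamics with a growing number of pre-treatment periods. Our lower bound shows that a short panel with nonlinear feedback admits no such result in general.

Identification from repeated measurements goes back to Kotlarski (1967). Bonhomme and Sauder (2011) and Ishimaru (2026) use related arguments for treatment effects, and we do not claim identification by this route as new. Deconvolution with normal errors has logarithmic rates (Carroll and Hall, 1988; Fan, 1991), although very smooth linear functionals can be estimated faster when the error distribution is known (Butucea and Comte, 2009). For normal shocks with a common variance, our extrapolation inequality is the classical stability estimate for the backward heat equation (see John, 1960). Polynomial extrapolation rates also arise in predicting unseen species (Orlitsky, Suresh and Wu, 2016), and Polyanskiy, Suresh and Wu (2017) use the three-lines theorem to derive minimax rates. To our knowledge, the rates for the $\ATT$, the inequality for unknown shock distributions and the arcsine exponent are new.

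\section{Setup}\label{sec:setup}

\subsubsection*{Notation}

Let $G$ be the period in which a unit is first treated, with $G=\infty$ for units that are never treated. The outcome is $Y_s$. The bad control $X_s$ takes values in a finite set $\mathcal X$. Their untreated potential versions, $Y_s(0)$ and $X_s(0)$, are observed when $s<G$. The potential versions $Y_s(G)$ and $X_s(G)$ are observed when $s\ge G$, and we do not model them. Fix $2\le g\le t$. The target is the group-time effect of Callaway and Sant'Anna (2021),
\[
\ATT:=\E[Y_t(g)-Y_t(0)\mid G=g].
\]
Throughout,
\[
k:=g-1,\qquad e:=t-g,\qquad m:=t-1=k+e.
\]
We observe independent random samples of $n$ units from group $g$ and $n$ never-treated units. The number of periods is fixed as $n\to\infty$. We write $U_{1:j}=(U_1,\dots,U_j)'$ and use $\one$ for a vector of ones. A vector in $\R^k$ is padded with zeros when it is used as an element of $\R^m$.

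\begin{assumption}[Fixed Effects]\label{a:fe}
For $s=1,\dots,t$ and unknown functions $\mu_s$,
\[
Y_s(0)=\mu_s\big(X_s(0)\big)+U_s,\qquad U_s=\alpha+\varepsilon_s,\qquad \E[\varepsilon_s\mid\alpha,X_1,G]=0.
\]
We normalize $\E[\alpha\mid G=\infty]=0$.
\end{assumption}

\begin{assumption}[Covariate Unconfoundedness with Feedback]\label{a:fb}
For $s=2,\dots,t$ and unknown kernels $K_s$,
\[
\P\big(X_s(0)=x\mid X_{1:(s-1)}(0),U_{1:t},G\big)=K_s\big(x\mid X_{s-1}(0),Y_{s-1}(0)\big).
\]
\end{assumption}

Assumption~\ref{a:fe} implies parallel trends for the outcome net of the bad control. Time effects are part of $\mu_s$, and the fixed effect $\alpha$ may be related to both $G$ and $X_1$. Assumption~\ref{a:fb} is a structural version of the condition in Remark 5 of CCPS, and implies it. The bad control may respond to its own lag and to the lagged outcome, in a way that is nonlinear and changes over time.

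When $K_s$ does not depend on the lagged outcome, these assumptions imply the parallel trends, dimension reduction and covariate unconfoundedness conditions MP-4, MP-7 and MP-8 of CCPS. With feedback, the covariate path carries information about past shocks, so trends need not be parallel conditional on that path. This is why we start from the fixed effects model.

\begin{assumption}[Overlap and Regularity]\label{a:reg}
For a constant $C_0\ge1$ and all relevant $s,x,x'$:
\begin{itemize}
\item[(i)] $|\mu_s(x)|$, $\E[U_s^4\mid G]$ and $\E[Y_t^2\mid G=g]$ are at most $C_0$.
\item[(ii)] The function $y\mapsto K_s(x'\mid x,y)$ has total variation at most $C_0$.
\item[(iii)] $\P(X_1=x\mid G=\infty)$ and $\E[\min_{x}K_s(x\mid X_{s-1},Y_{s-1})\mid G=\infty]$ are at least $1/C_0$.
\item[(iv)] The distribution of $(X_s(0),Y_s(0))$ given $G=g$ is at most $C_0$ times its distribution given $G=\infty$.
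\item[(v)] In each group and for all $a\in\R^m$, the distributions of $(X_1,U_{1:m}+a)$ and $(X_1,U_{1:m})$ are within $C_0|a|$ in total variation.
\end{itemize}
\end{assumption}

Part (ii) allows logit and probit transitions, as well as transition probabilities with jumps. Part (v) holds for nondegenerate normal shocks, and for i.i.d.\ shocks with a bounded unimodal density, when they are independent of $(\alpha,X_1)$. It implies that each $U_s$ with $s\le m$ has a density bounded by $C_0$.

Let $Q$ be the distribution of $(X_1,U_{1:m})$ in group $g$. Assumption~\ref{a:fe} gives $\E[U_t\mid G=g]=\E[U_1\mid G=g]$, so
\begin{equation}\label{eq:att}
\ATT=\E[Y_t-Y_1+\mu_1(X_1)\mid G=g]-\E[\mu_t(X_t(0))\mid G=g].
\end{equation}
By Assumption~\ref{a:fb}, the last expectation equals
\begin{equation}\label{eq:theta}
\theta(\mu,K,Q):=\sum_{x_1,\dots,x_t}\mu_t(x_t)\int\prod_{s=2}^tK_s\big(x_s\mid x_{s-1},\,\mu_{s-1}(x_{s-1})+u_{s-1}\big)\,Q(x_1,du).
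\end{equation}
The never-treated group reveals $\mu$ and $K$. The difficulty lies in $Q$, which involves $m$ residuals when only $k$ are observed for group $g$. If $e=0$, nothing is missing. If $e\ge1$, then $\theta$ generally depends on features such as the variance of $\varepsilon_g$ in group $g$, which mean restrictions do not determine. Some model of the shocks is therefore needed.

\section{Optimal Rates under Feedback}\label{sec:main}

\subsection{Three Models of the Shocks}

Each model below consists of all distributions that satisfy Assumptions~\ref{a:fe}--\ref{a:reg} and the stated restriction. Each comes with an exponent $\kappa\in(0,1]$.

\begin{model}[Unknown Shock Distribution]\label{m:A}
Let $k\ge3$ and $\gamma\in[1,2]$. In group $g$, the shocks $\varepsilon_1,\dots,\varepsilon_m$ are i.i.d.\ and independent of $(\alpha,X_1)$. Their unknown characteristic function $\varphi$ satisfies
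\begin{equation}\label{eq:shape}
C_0^{-1}|\varphi(c)|\le|\varphi(a)|\le C_0|\varphi(c)|^{(a/c)^\gamma}\qquad\text{for all }0<a\le c.
\end{equation}
The exponent is $\kappa=(k/m)^{\gamma-1}$.
\end{model}

Condition~\eqref{eq:shape} says, up to constants, that $|\varphi|$ decreases and that $-\log|\varphi|$ grows no faster than a power $\gamma$. Every centered normal scale mixture satisfies it with $\gamma=2$, by Jensen's inequality. This covers normal, contaminated normal, logistic and Student shocks. Every distribution with $|\varphi(a)|\asymp(1+|a|)^{-\beta}$ satisfies it with $\gamma=1$ and some $C_0$, by concavity of $\log(1+a)$. This covers Laplace and centered gamma shocks. The never-treated group may have entirely different shocks.

For a positive definite $m\times m$ matrix $\Sigma$ with leading $j\times j$ block $\Sigma_j$, let
\[
I_j:=\one'\Sigma_j^{-1}\one,\qquad r(\Sigma):=I_k/I_m.
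\]
With $N(0,\Sigma)$ shocks, $I_j$ is the Fisher information about a unit's fixed effect in its first $j$ residuals. Thus $r(\Sigma)$ is the share of this information that arrives before treatment.

\begin{model}[Unknown Serial Correlation]\label{m:B}
Let $r\in(0,1]$. The vector $\varepsilon_{1:m}$ is $N(0,\Sigma)$ and independent of $(\alpha,X_1,G)$. The unknown matrix $\Sigma$ has eigenvalues in $[1/C_0,C_0]$ and satisfies $r(\Sigma)\ge r$. The exponent is $\kappa=r$.
\end{model}

\begin{model}[Unit-Specific Variances]\label{m:C}
Let $k\ge2$. We have $\varepsilon_{1:m}=\sigma\zeta$, where $\sigma>0$ is a second fixed effect, $\zeta\sim N(0,\Sigma)$ is independent of $(\alpha,\sigma,X_1,G)$, and $\Sigma$ is as in Model~\ref{m:B}. We normalize $\E[\sigma^2\mid G=\infty]=1$. The exponent is $\kappa=\frac2\pi\arcsin r$.
\end{model}

Model~\ref{m:C} is the kind of earnings process studied by Gu and Koenker (2017). It allows treatment to depend on both the level and the volatility of a worker's earnings.

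\subsection{Main Result}

\begin{theorem}\label{t:main}
In each of Models \ref{m:A}, \ref{m:B} and \ref{m:C}, the following hold.
\begin{itemize}
\item[(i)] The estimator in Algorithm 1 satisfies, uniformly over the model,
\[
\widehat{\ATT}-\ATT=O_p\big(n^{-\kappa/2}(\log n)^{t}\big).
\]
It does not use the value of $\gamma$ or $r$.
\item[(ii)] Let $e\ge1$, let the bad control be binary, and let $C_0$ be large enough. The model contains a distribution $P_0$ and a sequence $P_n$ such that, for a constant $C$ and all large $n$,
\[
|\ATT(P_n)-\ATT(P_0)|\ge n^{-\kappa/2}(\log n)^{-C},
\]
while the total variation distance between the distributions of the full sample under $P_n$ and $P_0$ tends to zero. These distributions share $\mu$, $K$, the function $\varphi$ or matrix $\Sigma$, and the entire distribution of the never-treated group. In Models \ref{m:B} and \ref{m:C}, $\Sigma$ can be any given positive definite matrix with $r(\Sigma)=r$.
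\end{itemize}
\end{theorem}

By part (ii), every estimator misses by at least half of the displayed gap, with probability at least $1/2-o(1)$, under one of the two distributions. The minimax rate is therefore $n^{-\kappa/2}$ up to logarithms, which is
\[
n^{-\frac12\left(\frac{k}{k+e}\right)^{\gamma-1}}\ \text{ in Model \ref{m:A}},\qquad
n^{-r/2}\ \text{ in Model \ref{m:B}},\qquad
n^{-\arcsin(r)/\pi}\ \text{ in Model \ref{m:C}}.
\]

The theorem has three implications. First, the slow rate does not come from estimating $\mu$ or $K$, since the lower bound treats both as known. Orthogonal scores and cross-fitting cannot remove it. It also carries over to every larger model, including any that contains i.i.d.\ normal shocks, unrestricted fixed effects and nonlinear feedback.

Second, ignorance of the shock distribution has no cost in the exponent. Model~\ref{m:A} with $\gamma=2$ has the same exponent as the case of known i.i.d.\ normal shocks, where $r=k/(k+e)$. With $\gamma=1$, the estimator is within logarithms of root-$n$ at every horizon.

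Third, persistence of the shocks helps, and heterogeneity in their variance hurts. For stationary AR(1) shocks with coefficient $\rho$,
\[
r(\Sigma)=\frac{k(1-\rho)+2\rho}{(k+e)(1-\rho)+2\rho},
\]
which tends to one as $\rho\to1$. On the other hand, $\frac2\pi\arcsin r<r$ for all $0<r<1$.

\subsection{Additional Remarks}

Both remarks are proved at the end of Appendix~\ref{app:lower}.

\begin{remark}[Logit Feedback]\label{r:logit}
A standard parametric model for the bad control does not improve the exponent. If $\kappa<1$, part (ii) holds with gap $n^{-\kappa/2-o(1)}$ when each $K_s(1\mid x,\cdot)$ is a known logit with bounded coefficients. In this version the coefficients, and hence $P_0$, may vary with $n$.
\end{remark}

\begin{remark}[The Role of Covariate Unconfoundedness]\label{r:latent}
If $K_t$ may also depend directly on $\alpha$, then in Model~\ref{m:B} the gap in part (ii) can be made as large as $(\log n)^{-C}$, even for $e=0$. Polynomial rates thus depend on feedback operating through observed outcomes.
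\end{remark}

\section{Extrapolating from Pre-Treatment Periods}\label{sec:extra}

For a distribution $Q$ on $\mathcal X\times\R^m$, let $\Psi_x(\omega):=\int\ee^{\ii\omega'u}Q(x,du)$. For two such distributions, let
\[
d_j(Q,\tilde Q):=\max_x\sup_{\omega\in\R^j}|\Psi_x(\omega)-\tilde\Psi_x(\omega)|.
\]
The distance $d_k$ involves only pre-treatment periods. The distance $d_m$ involves all periods that enter \eqref{eq:theta}.

Let $\cQ_A(\gamma)$, $\cQ_B(\Sigma)$ and $\cQ_C(\Sigma)$ be the sets of distributions of $(X_1,\alpha\one+\varepsilon_{1:m})$ with the shock structure of the three models. In these sets, the distribution of $(X_1,\alpha)$ or $(X_1,\alpha,\sigma)$ is arbitrary, and Assumption~\ref{a:reg} is not imposed. Their exponents are $(k/m)^{\gamma-1}$, $r(\Sigma)$ and $\frac2\pi\arcsin r(\Sigma)$.

\begin{theorem}\label{t:stab}
Let $Q$ and $\tilde Q$ both belong to $\cQ_A(\gamma)$ with $k\ge3$, both to $\cQ_B(\Sigma)$, or both to $\cQ_C(\Sigma)$ with $k\ge2$. If $\kappa$ is the exponent of that set, then
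\[
d_m(Q,\tilde Q)\le C\,d_k(Q,\tilde Q)^{\kappa},
\]
where $C$ depends only on $m$, $|\mathcal X|$ and $C_0$.
\end{theorem}

For $\cQ_A(\gamma)$, the two distributions may differ in both the fixed effects and the shocks. The inequality needs no moments and no lower bound on the characteristic function of the fixed effect.

The exponent is easiest to see with i.i.d.\ standard normal shocks. An oscillation of frequency $w$ in the density of $\alpha$ reaches the joint distribution of $j$ residuals with amplitude $\exp(-w^2/(2j))$. It is hidden in the pre-treatment data once $\exp(-w^2/(2k))$ falls to $n^{-1/2}$. Its amplitude in $m$ periods is then still $n^{-k/(2m)}$. A bad control that responds to each outcome and remembers its own past combines all $m$ residuals, and so passes this oscillation on to the $\ATT$.

\section{Estimation and Inference}\label{sec:est}

Theorem~\ref{t:stab} implies that every distribution in the model that fits the pre-treatment residuals gives nearly the same counterfactual. The estimator finds one such distribution and runs the bad control forward from it. The first step adapts the differencing method of Yatchew (1997).

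\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}\small
\textbf{Algorithm 1: Estimator of the $\ATT$ under Feedback}

\medskip
Split the never-treated sample into $t$ folds of nearly equal size. Fix $x_0\in\mathcal X$.
\begin{enumerate}
\item \emph{Outcome equation (fold 1).} For each $s\ge2$, sort the units with each value of $X_{s-1}$ by $Y_{s-1}$, and form disjoint adjacent pairs. For $x\ne x_0$, take the pairs in which one unit has $X_s=x$ and the other has $X_s=x_0$. Let $\hat\Delta_s(x)$ be the average of the first unit's $Y_s$ minus the second's, and let $\hat\Delta_s(x_0)=0$. Let $\hat\mu_s(x)$ be $\hat\Delta_s(x)$ plus the mean of $Y_s-\hat\Delta_s(X_s)$. Let $\hat\mu_1(x)$ be the mean of $Y_1-Y_2+\hat\mu_2(X_2)$ among units with $X_1=x$. Write $\hat U_s=Y_s-\hat\mu_s(X_s)$, and let $\hat V$ be the sample covariance matrix of $\hat U_{1:m}$.
\item \emph{Pre-treatment fit (group $g$).} Let $\hat\Psi_x(\xi)$ be the mean of $1\{X_1=x\}\exp(\ii\xi'\hat U_{1:k})$ if $\xi\in[-n,n]^k$, and zero otherwise. Say that $\tilde Q$ \emph{fits} if
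\[
\max_x\sup_{\xi\in\R^k}|\tilde\Psi_x(\xi)-\hat\Psi_x(\xi)|\le n^{-1/2}\log n.
\]
In Model~\ref{m:A}, the candidate sets are $\cQ_A(\tilde\gamma)$ for $\tilde\gamma\in[1,2]$. In Models~\ref{m:B} and~\ref{m:C}, they are $\cQ_B(\hat V-\tau\one\one')$ and $\cQ_C(\hat V-\tau\one\one')$, respectively, for all $\tau\ge0$ that make the matrix positive definite. Among the candidate sets with a member that fits, choose one whose exponent is within $1/\log n$ of the supremum. Let $\hat Q$ be a member that fits.
\item \emph{Feedback (fold $s$, for $s=2,\dots,t$).} For each value of $X_{s-1}$, partition $\R$ into intervals that each contain between $\ell=\lceil\sqrt n\rceil$ and $2\ell$ values of $Y_{s-1}$. On each such bin, let $\hat K_s$ be the empirical distribution of $X_s$.
\item Let $\widehat{\ATT}$ be the mean of $Y_t-Y_1+\hat\mu_1(X_1)$ in group $g$, minus $\theta(\hat\mu,\hat K,\hat Q)$.
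\end{enumerate}
\end{minipage}}
\end{center}

Any measurable choice is allowed in Step 2. If a step is undefined, set $\widehat{\ATT}=0$. The bins in Step 3 are deliberately narrow. Their noise averages out in \eqref{eq:theta}, so bounded variation is the only smoothness required of the feedback process.

Theorem~\ref{t:main} also determines the length of uniformly valid confidence intervals, up to logarithms. The conservative interval $\widehat{\ATT}\pm n^{-\kappa/2}(\log n)^{t+1}$ has coverage tending to one uniformly. Conversely, under $P_0$, an interval with uniform coverage $95\%$ contains both $\ATT(P_0)$ and $\ATT(P_n)$ with probability at least $90\%-o(1)$. Such an interval must therefore be long even at the single fixed distribution $P_0$, where the fixed effect has a smooth density and the same distribution in both groups.

\section{Implications for Job Displacement}\label{sec:app}

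CCPS study six biennial waves of the NLSY79, from 1992 to 2002. Table~\ref{tab} evaluates Theorem~\ref{t:main} for a design with this timing and a discrete occupation variable. Workers first displaced in the 1998 wave have $k=3$.

\begin{table}[ht]
\centering
\caption{Exponent $\kappa/2$ in the Minimax Rate $n^{-\kappa/2}$, for $k=3$}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Shocks & $e=0$ & $e=1$ & $e=2$\\
\midrule
I.i.d., polynomially decaying characteristic function & 0.500 & 0.500 & 0.500\\
Normal AR(1) with $\rho=1/2$ & 0.500 & 0.417 & 0.357\\
I.i.d.\ normal, or an unknown normal scale mixture & 0.500 & 0.375 & 0.300\\
Serially uncorrelated normal, unit-specific variances & 0.500 & 0.270 & 0.205\\
\bottomrule
\end{tabular}
\end{table}

Workers first displaced in the 1994 wave have $k=1$. With i.i.d.\ normal shocks, the rate for their effect in 2002 is $n^{-1/10}$. These are worst-case rates, and they do not measure the error of any particular estimate. They do show that the long-horizon coefficients, which rest on the earliest groups, are the most exposed to feedback.

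\section{Conclusion}\label{sec:conc}

When a bad control responds to past outcomes, the attainable accuracy of an event study depends on how much is learned about the fixed effect before treatment. We have found the exact exponent in three models of the shocks, together with an estimator that attains it. The upper bound covers finitely valued bad controls that enter the outcome additively. We have not determined the logarithmic factors, a limiting distribution, or the computational cost of Step 2.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Ban, K., Z. Chen and D. K\'edagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.
\item Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. Working paper.
\item Bonhomme, S., K. Dano and B. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
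\item Bonhomme, S. and U. Sauder (2011). Recovering distributions in difference-in-differences models. \emph{Review of Economics and Statistics} 93, 479--494.
\item Botosaru, I. and L. Liu (2026). Event studies with feedback. arXiv:2601.05493.
\item Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.
\item Caetano, C., B. Callaway, S. Payne and H. Sant'Anna (2026). Difference-in-differences with ``bad controls.'' arXiv:2608.03881.
\item Callaway, B. and P. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225, 200--230.
\item Carroll, R. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association} 83, 1184--1186.
\item Dukes, O., Z. Shahn, J. Robins and A. Rotnitzky (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.
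\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.
\item Gu, J. and R. Koenker (2017). Unobserved heterogeneity in income dynamics: An empirical Bayes perspective. \emph{Journal of Business and Economic Statistics} 35, 1--16.
\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item John, F. (1960). Continuous dependence on data for solutions of partial differential equations with a prescribed bound. \emph{Communications on Pure and Applied Mathematics} 13, 551--585.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Orlitsky, A., A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences} 113, 13283--13288.
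\item Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. \emph{Conference on Learning Theory}.
\item Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Tang, X. (2026). Heterogeneous dynamics and treatment effects in staggered designs without parallel trends. arXiv:2612.49313.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Economics Letters} 57, 135--143.
\item Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proof of the Extrapolation Inequality}\label{app:stab}

In Appendices \ref{app:stab} and \ref{app:upper}, $C$ denotes a constant that depends only on $t$, $|\mathcal X|$ and $C_0$, and that may change from line to line. Write $\eta:=d_k(Q,\tilde Q)\le2$ and $v_j:=1/I_j$. By the Cauchy--Schwarz inequality,
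\begin{equation}\label{eq:gls}
\min\{\omega'\Sigma_j\omega:\ \omega\in\R^j,\ \one'\omega=w\}=v_jw^2,
\end{equation}
with the minimum at $\omega=wv_j\Sigma_j^{-1}\one$. In each proof below, fix $x\in\mathcal X$ and $\omega\in\R^m$, and put $w=\one'\omega$. Let $\chi_x(w):=\E[1\{X_1=x\}\ee^{\ii w\alpha}]$ under $Q$. A tilde marks the corresponding object under $\tilde Q$.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:stab} for $\cQ_A(\gamma)$}]
Here $\Psi_x(\omega)=\chi_x(w)\prod_j\varphi(\omega_j)$, which is symmetric in the coordinates of $\omega$. If at most $k$ coordinates are nonzero, then $|\Psi_x(\omega)-\tilde\Psi_x(\omega)|\le\eta\le2\eta^\kappa$. Suppose that more than $k$ are nonzero.

Let $\Pi:=\prod_j|\varphi(\omega_j)|$. Exchanging $Q$ and $\tilde Q$ if necessary, assume $\Pi\ge\tilde\Pi$. Then
\begin{equation}\label{eq:triv}
|\Psi_x(\omega)-\tilde\Psi_x(\omega)|\le2\Pi.
\end{equation}
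A zero of $\varphi$ would, by \eqref{eq:shape}, force $\varphi$ to vanish arbitrarily close to the origin. So $\varphi$ has no zeros, and neither does $\tilde\varphi$. The function $\psi:=-\log|\varphi|$ is even and nonnegative. With $b:=\log C_0$, condition \eqref{eq:shape} gives
\begin{equation}\label{eq:psi}
(|a|/c)^\gamma\psi(c)-b\le\psi(a)\le\psi(c)+b\qquad\text{for }|a|\le c.
\end{equation}

\emph{Step 1: A pre-treatment frequency with the same sum.}
By continuity, there is $c>0$ such that the numbers $t_j:=\min(|\omega_j|/c,1)$ sum to $k$. Let $J:=\{j:|\omega_j|\ge c\}$ and $p:=k-|J|$. More than $k$ of the $t_j$ are positive, so $p\ge1$. Since $\sum_{j\notin J}|\omega_j|=pc$, the number $\bar c:=p^{-1}\sum_{j\notin J}\omega_j$ satisfies $|\bar c|\le c$. Let $\xi\in\R^k$ consist of $(\omega_j)_{j\in J}$ and $p$ copies of $\bar c$. Then $\one'\xi=w$, so
\begin{equation}\label{eq:R}
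\Psi_x(\omega)=R\,\Psi_x(\xi),\qquad R:=\varphi(\bar c)^{-p}\prod_{j\notin J}\varphi(\omega_j),
\end{equation}
and likewise $\tilde\Psi_x(\omega)=\tilde R\,\tilde\Psi_x(\xi)$.

\emph{Step 2: Comparing magnitudes.}
Let $D:=\sum_{j\in J}(\psi(\omega_j)-\psi(c))$ and $L:=D+k\psi(c)$. By \eqref{eq:psi}, $D\ge-kb$ and $\sum_j\psi(\xi_j)\le L+kb$. By Jensen's inequality, $\sum_jt_j^\gamma\ge m(k/m)^\gamma=\kappa k$. Using \eqref{eq:psi} for $j\notin J$,
\[
\sum_j\psi(\omega_j)\ge D+\psi(c)\sum_jt_j^\gamma-mb\ge D+\kappa k\psi(c)-mb\ge\kappa L-2mb.
\]
Since $k\ge3$, we also have $3\psi(c)\le L+kb$. In summary,
\begin{equation}\label{eq:sizes}
\Pi\le C\ee^{-\kappa L},\qquad |R|\le C\,\Pi\,\ee^{L},\qquad \ee^{3\psi(c)}\le C\ee^{L}.
\end{equation}
Let $\delta:=\eta\ee^L$, and let $\delta_0\in(0,1)$ be a small constant depending only on $m$, $|\mathcal X|$ and $C_0$. If $\delta\ge\delta_0$, then $\Pi\le C(\eta/\delta_0)^\kappa$ and \eqref{eq:triv} gives the result. Assume from now on that $\delta<\delta_0$.

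\emph{Step 3: Comparing the two shock distributions.}
Let $\rho:=\tilde\varphi/\varphi$, and write $A\approx B$ when $|A/B-1|\le C\delta$. For $\delta_0$ small enough, this relation is preserved under a bounded number of products and quotients. Take $a_1,a_2,a_3\in[-c,c]$ with sum zero. The fixed effect cancels at this frequency, so $\sum_x\Psi_x(a_1,a_2,a_3,0,\dots,0)=\varphi(a_1)\varphi(a_2)\varphi(a_3)$. By \eqref{eq:psi} and \eqref{eq:sizes},
\[
|\rho(a_1)\rho(a_2)\rho(a_3)-1|\le|\mathcal X|\,\eta\,\ee^{3\psi(c)+3b}\le C\delta.
\]
Taking $a_3=0$ gives $\rho(a)\rho(-a)\approx1$. It follows that $\rho(a_1)\rho(a_2)\approx\rho(a_1+a_2)$ whenever $a_1$, $a_2$ and $a_1+a_2$ lie in $[-c,c]$.

Now consider the list made up of $(\omega_j)_{j\notin J}$ and $p$ copies of $-\bar c$. Its entries lie in $[-c,c]$ and sum to zero. Order it so that, whenever the running sum is nonzero, the next entry has the opposite sign. All running sums then lie in $[-c,c]$. Multiplying along the list gives $\rho(-\bar c)^p\prod_{j\notin J}\rho(\omega_j)\approx\rho(0)=1$. Hence $\tilde R\approx R$.

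\emph{Step 4: Conclusion.}
By \eqref{eq:R},
\[
\Psi_x(\omega)-\tilde\Psi_x(\omega)=(1-\tilde R/R)\Psi_x(\omega)+\tilde R\big(\Psi_x(\xi)-\tilde\Psi_x(\xi)\big).
\]
By Step 3 and \eqref{eq:sizes}, each term has modulus at most $C\,\Pi\,\delta\le C\ee^{-\kappa L}\delta^\kappa=C\eta^\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:stab} for $\cQ_B(\Sigma)$}]
Here $\Psi_x(\omega)=\chi_x(w)\ee^{-\omega'\Sigma\omega/2}$ and $v_m=\kappa v_k$. Let $F:=|\chi_x(w)-\tilde\chi_x(w)|\le2$. By \eqref{eq:gls}, $F\ee^{-v_kw^2/2}\le\eta$ and
\[
|\Psi_x(\omega)-\tilde\Psi_x(\omega)|\le F\ee^{-v_mw^2/2}=F^{1-\kappa}\big(F\ee^{-v_kw^2/2}\big)^\kappa\le2\eta^\kappa.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:stab} for $\cQ_C(\Sigma)$}]
Here $\Psi_x(\omega)$ depends on $\omega$ only through $w$ and $\omega'\Sigma\omega$. Since $k\ge2$, the form $\xi'\Sigma_k\xi$ takes every value in $[v_kw^2,\infty)$ on the hyperplane $\one'\xi=w$. So if $\omega'\Sigma\omega\ge v_kw^2$, the difference is at most $\eta$.

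Otherwise, $w\neq0$ and $z_0:=\omega'\Sigma\omega/(v_kw^2)$ lies in $[r(\Sigma),1)$. Let $H$ and $\tilde H$ be the two distributions of $(X_1,\alpha,\sigma)$, and define
\[
F(z):=\int1\{X_1=x\}\exp\big(\ii w\alpha-z\sigma^2v_kw^2/2\big)\,d(H-\tilde H).
\]
The difference to be bounded is $F(z_0)$. The function $F$ is continuous and bounded by $2$ on $\operatorname{Re}z\ge0$, and analytic in the interior. By the first paragraph, it is bounded by $\eta$ on $[1,\infty)$. The sine function maps the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into this half-plane, and maps the line $\operatorname{Re}\zeta=\pi/2$ onto $[1,\infty)$. Hadamard's three-lines theorem, applied to $F(\sin\zeta)$, gives
\[
|F(z_0)|\le2(\eta/2)^{\frac2\pi\arcsin z_0}\le2(\eta/2)^\kappa.\qedhere
\]
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

All statements in probability in this appendix are uniform over the model.

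\begin{lemma}\label{l:mu}
$\max_{s,x}|\hat\mu_s(x)-\mu_s(x)|=O_p(n^{-1/2})$. In Models \ref{m:B} and \ref{m:C}, also $\hat V=\Sigma+\tau_0\one\one'+O_p(n^{-1/2})$, where $\tau_0:=\operatorname{Var}(\alpha\mid G=\infty)$.
\end{lemma}

\begin{proof}
Fix $s\ge2$ and $x\ne x_0$. Condition on $(U_{1:t},X_{1:(s-1)})$ for all units in fold 1. This fixes the pairs. By Assumption~\ref{a:fb}, the $X_{is}$ are then independent with distributions $K^i:=K_s(\cdot\mid X_{i,s-1},Y_{i,s-1})$. For a pair $(i,j)$, let
\[
S_{ij}:=1\{X_{is}=x,X_{js}=x_0\}-1\{X_{is}=x_0,X_{js}=x\}.
\]
With sums taken over pairs,
\[
\hat\Delta_s(x)-\big(\mu_s(x)-\mu_s(x_0)\big)=\frac{\sum S_{ij}(U_{is}-U_{js})}{\sum|S_{ij}|}.
\]
The pairs are adjacent and disjoint, so Assumption~\ref{a:reg}(ii) gives $\sum\max_{x'}|K^i(x')-K^j(x')|\le C$. Hence the conditional means of the $S_{ij}$ have absolute sum at most $C$. The numerator therefore has conditional mean at most $C\max_i|U_{is}|=O_p(\sqrt n)$ in absolute value, and conditional variance at most $2\sum_iU_{is}^2=O_p(n)$.

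Let $a_i:=\min_{x'}K^i(x')$. The denominator has conditional mean at least $\sum a_ia_j\ge\frac12\sum_ia_i^2-C$ and conditional variance at most $n$. Since $\E[a_i^2]\ge C_0^{-2}$, it exceeds $n/C$ with probability tending to one. So the ratio is $O_p(n^{-1/2})$.

The remaining quantities are sample moments. The claim for $\hat\mu$ follows from Chebyshev's inequality, together with $\E[U_s\mid G=\infty]=0$ and $\E[U_1-U_2\mid X_1,G=\infty]=0$. The claim for $\hat V$ follows from the bound on fourth moments and $\operatorname{Var}(U_{1:m}\mid G=\infty)=\Sigma+\tau_0\one\one'$.
\end{proof}

Call $f(u)=\prod_{j\le m}f_j(u_j)$ a \emph{product function} if each $f_j$ takes values in $[0,1]$ and has total variation at most $C_0+2$. The integrands in \eqref{eq:theta} are product functions.

\begin{lemma}\label{l:prod}
Let $Q$ be the true distribution, $\tilde Q$ any distribution on $\mathcal X\times\R^m$, and $f$ a product function. For all $x$, all $a\in\R^m$ and $n\ge2$,
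\begin{align}
\int|f(u+a)-f(u)|\,Q(x,du)&\le C|a|,\label{eq:shift}\\
\Big|\int f(u)\,(\tilde Q-Q)(x,du)\Big|&\le C\big((\log n)^md_m(Q,\tilde Q)+n^{-1}\big).\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Bounded variation gives $\int|f_j(y+a_j)-f_j(y)|\,dy\le C|a_j|$. The marginal densities under $Q$ are bounded, so \eqref{eq:shift} follows by changing one factor at a time.

For \eqref{eq:smooth}, we use a standard smoothing argument. Write $\Delta:=(\log n)^md_m(Q,\tilde Q)+n^{-1}$. The indicator of an interval in $[-n,n]$ lies between two trapezoids that agree with it except within $1/n$ of its endpoints. Each trapezoid is either zero, or the indicator of an interval convolved with a uniform density of width $1/n$. Its Fourier transform is bounded by $C\min(n,|\omega|^{-1},n\omega^{-2})$, and so has $L^1$ norm at most $C\log n$. Apply Fourier inversion to products of these trapezoids, and use the bounded marginal densities under $Q$. This gives $|(\tilde Q-Q)(x,A)|\le C\Delta$ for every rectangle $A\subset[-n,n]^m$.

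By Chebyshev's inequality, $Q$ puts mass at most $C/n$ outside $[-n,n]^m$. Taking $A=[-n,n]^m$ shows that $\tilde Q$ puts mass at most $C\Delta$ outside it. The bound therefore extends to all rectangles. Finally, $f_j$ is a difference of two bounded, nonnegative, nondecreasing functions, and each of these is the integral of the indicators of its level sets. So $f$ is a signed mixture of indicators of rectangles with total weight at most $C$.
\end{proof}

\begin{lemma}\label{l:fit}
With probability tending to one, $\hat Q$ exists and $d_m(\hat Q,Q)\le Cn^{-\kappa/2}\log n$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:ecf}
\max_x\sup_{\xi\in\R^k}|\hat\Psi_x(\xi)-\Psi_x(\xi)|=O_p\big(\sqrt{\log n/n}\big).
\end{equation}
Shifting $U_{1:k}$ by $\pi\xi/|\xi|^2$ reverses the sign of $\Psi_x(\xi)$. Assumption~\ref{a:reg}(v) thus gives $|\Psi_x(\xi)|\le C/|\xi|$, which covers $\xi\notin[-n,n]^k$.

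Now condition on fold 1. On the event $X_{1:k}=x_{1:k}$, the residuals in group $g$ have sub-probability distribution $f(u)Q(x_1,du)$ for a product function $f$. On the same event, $\hat U_{1:k}-U_{1:k}$ is a constant vector $a$. By Assumption~\ref{a:reg}(v) and \eqref{eq:shift}, a shift by $a$ changes this measure by at most $C|a|$ in total variation. Summing over paths and using Lemma~\ref{l:mu}, the conditional mean of $\hat\Psi_x$ is within $O_p(n^{-1/2})$ of $\Psi_x$, uniformly on $[-n,n]^k$. By Hoeffding's inequality, $\hat\Psi_x$ is within $O_p(\sqrt{\log n/n})$ of its conditional mean, uniformly on a grid of mesh $1/n$ in this cube. Both functions are Lipschitz on the cube with constant $O_p(1)$. This proves \eqref{eq:ecf}.

In Model~\ref{m:A}, let $Q^\circ:=Q$. In Models \ref{m:B} and \ref{m:C}, obtain $Q^\circ$ from $Q$ by replacing $\Sigma$ with $\hat V-\tau_0\one\one'$. By Lemma~\ref{l:mu} and the eigenvalue bounds, the two normal distributions are within $O_p(n^{-1/2})$ in total variation. The same then holds for $Q^\circ$ and $Q$. The map $r(\cdot)$ is Lipschitz on matrices with eigenvalues in $[1/(2C_0),2C_0]$, and $\arcsin$ is H\"older continuous. So with probability tending to one, $Q^\circ$ fits and lies in a candidate set with exponent at least $\kappa-1/\log n$. The chosen set then has exponent at least $\kappa-2/\log n$.

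Any two candidate sets are nested. In Model~\ref{m:A}, condition \eqref{eq:shape} weakens as $\gamma$ increases. In the other two models, adding $c\one\one'$ with $c\geq0$ to the matrix adds a common term to all shocks, and this term can be absorbed into $\alpha$. Apply Theorem~\ref{t:stab} in the larger of the two sets. For large $n$,
\[
d_m(\hat Q,Q^\circ)\le C\big(2n^{-1/2}\log n\big)^{\kappa-2/\log n}\le Cn^{-\kappa/2}\log n.
\]
Since $d_m(Q^\circ,Q)=O_p(n^{-1/2})$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}(i)}]
Let $\delta_n:=n^{-\kappa/2}(\log n)^{t}\ge n^{-1/2}$. By Lemma~\ref{l:mu}, the sample mean in Step 4 is within $O_p(n^{-1/2})$ of the first term in \eqref{eq:att}. Apply \eqref{eq:smooth} to replace $\hat Q$ by $Q$, and then \eqref{eq:shift} to replace $\hat\mu$ by $\mu$. With Lemmas \ref{l:mu} and \ref{l:fit}, this gives
\begin{equation}\label{eq:knownK}
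\theta(\hat\mu,K,\hat Q)-\theta(\mu,K,Q)=O_p(\delta_n).
\end{equation}
It remains to account for $\hat K$. By Assumption~\ref{a:reg}(iii) and (v), the bins exist with probability tending to one. Define
\[
\theta_s:=\theta\big(\hat\mu,(K_2,\dots,K_s,\hat K_{s+1},\dots,\hat K_t),\hat Q\big),\qquad s=1,\dots,t.
\]
We show that $\theta_{s-1}-\theta_s=O_p(\delta_n)$ for each $s\ge2$.

Let $P^*$ be the distribution of $(X_{s-1},U_{1:m})$ in the process generated by $(\hat\mu,K,\hat Q)$. For a bin $B$ from fold $s$, let $P^*(B)$ be the probability in this process that $(X_{s-1},\hat\mu_{s-1}(X_{s-1})+U_{s-1})\in B$. This is a finite sum of integrals of product functions. As in \eqref{eq:knownK}, it is within $O_p(\delta_n)$ of $\P((X_{s-1}(0),Y_{s-1}(0))\in B\mid G=g)$, uniformly over bins. By Assumption~\ref{a:reg}(iv), the latter is at most $C_0$ times the probability of $B$ in the never-treated group. Each bin holds at most $2\ell$ observations, so the Dvoretzky--Kiefer--Wolfowitz inequality shows that this probability is $O_p(n^{-1/2})$, uniformly over bins. Hence
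\[
p^*:=\max_BP^*(B)=O_p(\delta_n).
\]

Let $W(x',u)$ be the expected value of $\hat\mu_t(X_t)$ when the process starts from $X_s=x'$, has residuals $u$, and follows $\hat K_{s+1},\dots,\hat K_t$. Then $\bar W:=\sup|W|=O_p(1)$ and
\[
\theta_{s-1}-\theta_s=\sum_{x,x'}\int(\hat K_s-K_s)\big(x'\mid x,\hat\mu_{s-1}(x)+u_{s-1}\big)\,W(x',u)\,P^*(x,du).
\]
Condition on the treated sample, on the other folds, and on the values of $(X_{s-1},Y_{s-1})$ in fold $s$. This fixes $W$, $P^*$ and the bins. The frequencies in different bins are independent, each with variance at most $1/\ell$. At any point of a bin, the mean of the frequency differs from $K_s$ by at most the oscillation of $K_s$ on that bin. These oscillations sum to at most $C$. Thus $\theta_{s-1}-\theta_s$ has conditional mean at most $C\bar Wp^*$ in absolute value, and conditional variance at most
\[
C\bar W^2\sum_BP^*(B)^2/\ell\le C\bar W^2p^*/\ell=O_p(\delta_n^2).
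\]
Summing over $s$ and using \eqref{eq:knownK} completes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

In this appendix, the positive constants $c$ and $C$ may also depend on $\gamma$ and $\Sigma$, and inequalities hold for all large $n$. We write $\mathcal Ff(\omega):=\int\ee^{\ii\omega'u}f(u)\,du$.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}(ii)}]
\emph{Step 1: The distribution $P_0$.}
Give both groups the same untreated process. Let $X_1$ be uniform on $\{0,1\}$ and independent of the residuals. Set
\[
\mu_s(x)=x-1,\qquad K_s(1\mid x,y)=\tfrac14+\tfrac12x\,\ee^{-|y|}.
\]
Let $\alpha$ have the Student $t_5$ density $f_0(\alpha)\asymp(1+|\alpha|)^{-6}$. Its characteristic function $\varphi_0$ is positive and has three bounded derivatives.

In Model~\ref{m:A}, take
\[
\varphi(a)=\exp\big(1-(1+a^2)^{\gamma/2}\big)\cdot\tfrac12\big(1+\varphi_0(a)\big).
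\]
Both factors are characteristic functions of centered normal scale mixtures. For the first, this holds because $y\mapsto(1+y)^{\gamma/2}-1$ is a Bernstein function. The first factor is smooth and integrable, so the shock has four moments and a bounded unimodal density. The second factor ensures that this density is at least $c(1+|u|)^{-6}$. Moreover, $-\log\varphi(a)$ is within $1$ of $|a|^\gamma$, so \eqref{eq:shape} holds when $C_0\ge\ee^2$.

In Models \ref{m:B} and \ref{m:C}, use the given $\Sigma$. In Model~\ref{m:C}, let $\sigma^2$ be independent of $\alpha$, with density $\frac32(1+v/2)^{-4}$ on $v>0$. Then $\E[\sigma^2]=1$, and $\E[\sigma^4]$ and $\E[\sigma^{-1}]$ are finite.

Finally, let $\varepsilon_t$ and $Y_g(g),\dots,Y_t(g)$ be standard normal and independent of everything else, and set $X_s(g)=0$ for $s\ge g$. Assumptions \ref{a:fe}--\ref{a:reg} hold for large $C_0$. They continue to hold if the density of the fixed effects in group $g$ is replaced by one that is at most twice as large.

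If $\kappa=1$, shifting the mean of $Y_t(g)$ by $n^{-1/2}/\log n$ proves the claim. Assume from now on that $\kappa<1$.

\emph{Step 2: The target.}
Let $\pi_s(u):=\P(X_s(0)=1\mid U_{1:m}=u)$. Since $Y_s(0)=U_s$ when $X_s(0)=1$,
\[
\pi_1=\tfrac12,\qquad\pi_{s+1}(u)=\tfrac14+\tfrac12\ee^{-|u_s|}\pi_s(u).
\]
The function $\ee^{-|y|}$ is the characteristic function of the Cauchy distribution. Solving the recursion therefore gives
\begin{equation}\label{eq:Gamma}
\pi_t(u)=\int\ee^{\ii\omega'u}\,\Gamma(d\omega),\qquad\Gamma(d\omega)\ge2^{-m-1}\prod_{j=1}^m\frac{d\omega_j}{\pi(1+\omega_j^2)},
\end{equation}
for a positive measure $\Gamma$ with total mass $\pi_t(0)\le1$.

\emph{Step 3: The perturbation.}
Let $\lambda:=\frac12\log n$ and $N:=3k+7$. Define $w>0$ by $k^{1-\gamma}w^\gamma=\lambda$ in Model~\ref{m:A}, and by $v_kw^2/2=\lambda$ in Models \ref{m:B} and \ref{m:C}. Define a real function $h$ by
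\[
\mathcal Fh(a)=\big(1-(|a|-w-1)^2\big)_+^N.
\]
This transform takes values in $[0,1]$ and is supported on $w\le|a|\le w+2$. Its first $N-1$ derivatives are bounded uniformly in $w$. The function $h$ is $2\cos((w+1)\alpha)$ times a fixed function that is $O((1+|\alpha|)^{-N})$. Hence $|h|\le Cf_0$. Since $\mathcal Fh$ vanishes near zero, $\int h=\int\alpha h(\alpha)\,d\alpha=0$.

In Models \ref{m:A} and \ref{m:B}, obtain $P_n$ by adding $\epsilon h(\alpha)$ to the density of $\alpha$ in group $g$. In Model~\ref{m:C}, add $\epsilon h(\alpha)\nu(v)$ to the density of $(\alpha,\sigma^2)$ in group $g$. Here $\nu$ is a real function, constructed in Step 6, with $|\nu(v)|\le C\lambda\ee^{-v}$. If $0<\epsilon\le\lambda^{-2}$, the result is a density that is at most twice the original and has the same mean of $\alpha$. So $P_n$ belongs to the model.

Write the density of $U_{1:m}$ in group $g$ under $P_n$ as $p+\epsilon q$, where $p$ is the density under $P_0$. Let $p_k$ and $q_k$ be the marginals on the first $k$ coordinates. We will show that, for some $C_1$,
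\begin{equation}\label{eq:two}
\int q_k^2/p_k\le\lambda^{C_1}\ee^{-2\lambda},\qquad\int\mathcal Fq\,d\Gamma\ge\lambda^{-C_1}\ee^{-\kappa\lambda}.
\end{equation}
These two bounds give the theorem. Take $\epsilon=\lambda^{-C_1-2}$. The observed record of a treated unit is generated from $U_{1:k}$ by the same randomization under $P_0$ and $P_n$. Its $\chi^2$ divergence is therefore at most $\epsilon^2\lambda^{C_1}/n=o(1/n)$. The $\chi^2$ divergence of the full sample then tends to zero, and so does the total variation distance. By \eqref{eq:att} and \eqref{eq:Gamma},
\[
|\ATT(P_n)-\ATT(P_0)|=\epsilon\int\mathcal Fq\,d\Gamma\ge\lambda^{-2C_1-2}n^{-\kappa/2}.
\]

For the second bound in \eqref{eq:two}, we use the cube
\[
A:=w\,a^*+\Big[\frac1{2mw},\frac1{mw}\Big]^m,
\]
where $a^*=\one/m$ in Model~\ref{m:A} and $a^*=v_m\Sigma^{-1}\one$ otherwise. On $A$, the number $\one'\omega-w$ lies in $[1/(2w),1/w]$. Together with \eqref{eq:Gamma}, this gives
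\begin{equation}\label{eq:cube}
\mathcal Fh(\one'\omega)\ge(2w)^{-N}\ \text{ on }A,\qquad\Gamma(A)\ge cw^{-3m}.
\end{equation}
In Models \ref{m:B} and \ref{m:C}, let $z(\omega):=\omega'\Sigma\omega/(2\lambda)$. Expanding the quadratic form gives $z\le r+C/\lambda$ on $A$.

\emph{Step 4: Proof of \eqref{eq:two} in Model~\ref{m:A}.}
Here $\mathcal Fq(\omega)=\mathcal Fh(\one'\omega)\prod_j\varphi(\omega_j)\ge0$. On $A$, we have $\sum_j|\omega_j|^\gamma\le m^{1-\gamma}w^\gamma+C=\kappa\lambda+C$. With \eqref{eq:cube}, this gives the second bound.

For the first, restricting to $|\alpha|\le1$ shows that $p_k(u)\ge c\prod_j(1+|u_j|)^{-6}$. By Plancherel's theorem,
\[
\int q_k^2/p_k\le C\sum_{\beta\in\{0,3\}^k}\|\partial^\beta\mathcal Fq_k\|_2^2.
\]
Each of these derivatives is bounded by $C(1+|\xi|)^C\exp(-\sum_j|\xi_j|^\gamma)$. It vanishes unless $|\one'\xi|\ge w$, and in that case $\sum_j|\xi_j|^\gamma\ge k^{1-\gamma}w^\gamma=\lambda$. Integrating its square over this region gives at most $\lambda^C\ee^{-2\lambda}$.

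\emph{Step 5: Proof of \eqref{eq:two} in Model~\ref{m:B}.}
Here $\mathcal Fq(\omega)=\mathcal Fh(\one'\omega)\ee^{-\lambda z(\omega)}\ge0$, so \eqref{eq:cube} gives the second bound.

For the first, the statistic $S=v_k\one'\Sigma_k^{-1}U_{1:k}$ is sufficient for $\alpha$, and is $N(\alpha,v_k)$ given $\alpha$. So $\int q_k^2/p_k=\int q_S^2/p_S$, where $p_S$ and $q_S$ are $f_0$ and $h$ convolved with the $N(0,v_k)$ density. We have $p_S(y)\ge c(1+|y|)^{-6}$. Also, $\mathcal Fq_S(a)=\mathcal Fh(a)\ee^{-v_ka^2/2}$ is supported on $w\le|a|\le w+2$. By Plancherel's theorem,
\[
\int q_S^2/p_S\le C\big(\|\mathcal Fq_S\|_2^2+\|(\mathcal Fq_S)'''\|_2^2\big)\le\lambda^C\ee^{-2\lambda}.
\]

\emph{Step 6: Proof of \eqref{eq:two} in Model~\ref{m:C}.}
We choose $\nu$ to make the three-lines bound nearly an equality. Let
\[
M(z):=\ee^{-\lambda}(1+z)^{-N}\cosh\Big(\frac{2\lambda}{\pi}\arccos z\Big).
\]
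The boundary values of $\arccos$ on the two sides of $[1,\infty)$ differ only in sign, and $\cosh$ is even. So $M$ is analytic on $\operatorname{Re}z>-1$.

Let $\vartheta(z):=\operatorname{Re}\arccos z\in[0,\pi]$. Then $|M(z)|\le|1+z|^{-N}\exp(-\lambda+2\lambda\vartheta(z)/\pi)$. We use the identity
\[
\cos\vartheta(z)=\tfrac12\big(|z+1|-|z-1|\big).
\]
The right side is 1-Lipschitz. It is nonnegative when $\operatorname{Re}z\ge0$, and it equals one on $[1,\infty)$. Hence $\vartheta\le\pi/2+C/\lambda$ when $\operatorname{Re}z\ge-1/\lambda$, and $\vartheta\le C/\lambda$ within distance $\lambda^{-2}$ of $[1,\infty)$. Using Cauchy's estimates for the second line, we obtain
\begin{align}
|M(z)|&\le C|1+z|^{-N}&&\text{for }\operatorname{Re}z\ge-1/\lambda,\label{eq:M1}\\
|M^{(j)}(z)|&\le C\lambda^{2j}\ee^{-\lambda}z^{-N}&&\text{for real }z\ge1\text{ and }0\le j\le N.\label{eq:M2}
\end{align}
Define
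\[
\nu(v):=\frac{\lambda}{2\pi\ii}\int_{\operatorname{Re}z=-1/\lambda}\ee^{\lambda vz}M(z)\,dz.
\]
This function is real, because $M(\bar z)=\overline{M(z)}$. By \eqref{eq:M1}, $|\nu(v)|\le C\lambda\ee^{-v}$. Moving the contour to the right shows that $\nu(v)=0$ for $v<0$. By Laplace inversion, $\int_0^\infty\ee^{-\lambda vz}\nu(v)\,dv=M(z)$ for $z\ge0$. Therefore
\[
\mathcal Fq(\omega)=\mathcal Fh(\one'\omega)\,M(z(\omega)).
\]

For $0\le z\le1$, we have $M(z)\ge c\exp(-\frac{2\lambda}{\pi}\arcsin z)>0$. For $z\ge1$, we have $|M(z)|\le\ee^{-\lambda}$. So $\mathcal Fq\ge-\ee^{-\lambda}$ everywhere. Since $r<1$ and $z\le r+C/\lambda$ on $A$, we also have $M(z(\omega))\ge c\,\ee^{-\kappa\lambda}$ on $A$. By \eqref{eq:cube},
\[
\int\mathcal Fq\,d\Gamma\ge\lambda^{-C}\ee^{-\kappa\lambda}-\ee^{-\lambda}.
\]
This gives the second bound, because $\kappa<1$.

For the first, restrict to $|\alpha|\le1$ and $(1+|u|)^2\le\sigma^2\le2(1+|u|)^2$. This shows that $p_k(u)\ge c(1+|u|)^{-k-6}$. By Plancherel's theorem,
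\[
\int q_k^2/p_k\le C\sum_{|\beta|\le k+6}\|\partial^\beta\mathcal Fq_k\|_2^2.
\]
On the support of $\mathcal Fq_k$, we have $|\one'\xi|\ge w$, so $z(\xi)\ge1$ by \eqref{eq:gls}. The gradient of $z$ is at most $C\sqrt z$, and its second derivatives are bounded constants. By \eqref{eq:M2}, each derivative in the sum is at most $\lambda^C\ee^{-\lambda}z(\xi)^{-N+(k+6)/2}$ in absolute value. Since $z(\xi)\asymp|\xi|^2/\lambda$ and $2N-k-6>k/2$, the integral of its square over $\{z\ge1\}$ is at most $\lambda^C\ee^{-2\lambda}$. This proves \eqref{eq:two} in all three models.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{r:logit}}]
Let $\Lambda$ be the logistic distribution function, let $\phi(a):=(1-|a|)_+^2$, and set
\[
B(y):=\int\phi(a)\Lambda'(y+a)\,da=-\int\phi'(a)\Lambda(y+a)\,da.
\]
Then $0<B\le1/6$, and
\[
\mathcal FB(a)=\frac{4(a-\sin a)}{a^3}\cdot\frac{\pi a}{\sinh\pi a}\ge\frac{c\,\ee^{-\pi|a|}}{1+a^2}.
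\]
Repeat the preceding proof with $K_s(1\mid x,y)=\frac14+xB(y)$. The lower bound on $\Gamma(A)$ loses a factor $\ee^{-Cw}$. Since $\kappa<1$, we have $w=o(\lambda)$, so the gap is at least $n^{-\kappa/2-o(1)}$.

Define logit kernels by $K^\circ(1\mid x,y)=\frac14$, $K^a(1\mid0,y)=\frac14$ and $K^a(1\mid1,y)=\Lambda(y+a)$. Since $\int\phi'=0$, we have $K_s=K^\circ-\int_{-1}^1\phi'(a)K^a\,da$. This is a signed mixture with total weight $3$. By \eqref{eq:theta}, the signed gap is multilinear in $(K_2,\dots,K_t)$. So some choice of these logit kernels retains at least a fraction $3^{-m}$ of it. These kernels satisfy Assumption~\ref{a:reg} for large $C_0$, and the bound on the $\chi^2$ divergence does not involve $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{r:latent}}]
Use the perturbation for Model~\ref{m:B}, but let $X_t(0)=1$ with probability $\frac14+\frac12\ee^{-|\alpha|}$. The first bound in \eqref{eq:two} is unchanged, and its proof used neither $e\ge1$ nor $r<1$. The gap is now
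\[
\frac\epsilon2\int\frac{\mathcal Fh(a)}{\pi(1+a^2)}\,da\ge c\,\epsilon\,w^{-2}\ge(\log n)^{-C}.\qedhere
\]
\end{proof}

\end{document}
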